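\documentclass[a4paper, 11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tnu}{\widetilde{\nu}}
\newcommand{\tphi}{\widetilde{\varphi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp growth estimates for rough perturbations\\ of smooth optimal transport maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Brenier map that is a $C^{1,\alpha}$ diffeomorphism, whose source has a positive H\"older density on a bounded convex $C^{1,\alpha}$ domain of $\R^d$, $d \geq 2$. We replace its target by any probability measure carried by the same set, and determine the uniform distance between the two maps, up to constants, from the linearized equation. This is a case of a two-sided growth estimate. For the empirical measure of $n$ samples, the error at each point is at most of order $n^{-1/d}$ and the uniform error is exactly of order $(\log n/n)^{1/d}$ when $d \geq 3$. When $d=2$, the uniform error is exactly of order $\log n/\sqrt n$, and a central limit theorem holds at each interior point. The proofs use the monotonicity of the map, a Liouville theorem and concentration inequalities.
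\end{abstract}

\section{Introduction}

This article is about pointwise bounds on the quadratic optimal transport map when the target measure is rough, for instance discrete. For smooth measures such bounds come from the Monge--Amp\`ere equation, as in Caffarelli's contraction theorem \cite{Caf} or the growth estimates of \cite{CFS}. Fathi \cite{Fat}, building on \cite{CF}, showed that growth estimates also follow from monotonicity and concentration, and pointed out that the target then needs no density. The mechanism is that if one point is sent far away, then so is a whole ball.

The rough targets met in practice are samples or discretizations of a smooth measure $\nu$. One then wants to bound the difference between the map $\tT$ onto the rough target and the map $T$ onto $\nu$. In $L^2$ this is well understood \cite{Ber, MBNW}. The ball argument gives a pointwise bound, but it loses a power: an $L^2$ error $e$ becomes $e^{2/(d+2)}$, see \cite{BJR, GS} for estimates of this type. For the map $T_n$ onto the empirical measure of $n$ samples, which is the empirical multivariate quantile function of \cite{CGHH, GS}, the outcome is $n^{-2/(d(d+2))}$ when $d\ge3$.

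Our purpose is to remove this loss entirely. Assume that $d\ge2$, that the source has a positive H\"older density on a bounded convex $C^{1,\alpha}$ domain, that $T$ is a $C^{1,\alpha}$ diffeomorphism up to the boundary, and that the perturbed measures stay in the supports of the original ones. We prove in Theorem \ref{thm_main} that
$$\|\tT - T\|_\infty \asymp \sup_{z,r}\,\min\big(r, L(z,r)\big),$$
where $L(z,r)$ is the size, at scale $r$ around $z$, of the displacement predicted by the linearized equation. More generally, the two sides obey the same growth estimates of small order around any point. Under the same assumptions, we deduce the following results.
\begin{itemize}
\item If $d\ge3$, then at each point $|T_n(x)-T(x)| \le C(t/n)^{1/d}$ with probability at least $1-e^{-t}$, for $t\ge1$.
\item $\E\|T_n-T\|_\infty$ is of exact order $(\log n/n)^{1/d}$ if $d\ge3$, and $\log n/\sqrt n$ if $d=2$.
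\item If $d=2$, then $\sqrt{n/\log n}\,(T_n(x)-T(x))$ has an explicit Gaussian limit at each interior point.
\item If both marginals are moved by at most $\delta\le 1/2$ in $W_\infty$, then every optimal plan lies within $C\delta\log(1/\delta)$ of the graph of $T$. The logarithm is necessary.
\end{itemize}
An interior version gives the pointwise rate $n^{-1/d}$, $d\ge3$, from a Gaussian source to samples of a uniformly log-concave measure whose potential has bounded Hessian.

The linearization goes back to \cite{CLPS, AST}. The closest earlier work is the large-scale regularity theory of Goldman, Huesmann and Otto \cite{GHO}, which compares the displacement with the solution of a Poisson equation when one marginal is locally the Lebesgue measure. It gives pointwise bounds and Gaussian fluctuations for uniform samples on the torus \cite{GH, GHO2}, and so anticipates part of our probabilistic results in that case; see \cite{GKT} for other costs. What is new here is the two-sided estimate, and the sharp results for variable densities and a general reference map, including at the boundary. A pointwise central limit theorem for kernel-smoothed estimators on the torus is proved in \cite{MBNW2}; our maps are not smoothed.

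The method differs from the harmonic approximation and Campanato iteration of \cite{GHO}. We test the mass balance once, against a derivative of the Neumann function, which controls averages of $\tT-T$. Monotonicity and the J\"orgens--Calabi--Pogorelov theorem then show that $\tT-T$ is close to its averages. Blow-up arguments of this kind are classical in elliptic regularity.

Throughout, $c$ and $C$ denote positive constants that depend only on the smooth data and on the exponents, and whose values may vary. Because of a compactness step, they are not explicit.

\section{The general setup}

By the Brenier--McCann theorem \cite{Bre, McC}, an absolutely continuous probability measure is sent onto any other probability measure by a unique gradient of a convex function. We define this map at every point $x$ of the support of the source by choosing any $y$ such that $(x,y)$ is in the support of the associated plan. The map is then monotone, and our estimates hold for all such choices. Balls are closed, and $[\,\cdot\,]_\alpha$ is the H\"older seminorm. The ball argument of \cite{CF, Fat} will be used in the following form.

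\begin{lem}\label{lem_ball}
Let $\Phi:\R^d\to\R$ be convex, $v\in\partial\Phi(x)$, $b\in\R^d$ and $\lambda>0$. Then $|\nabla\Phi-b|\ge|v-b|/3$ almost everywhere on some ball of radius $\lambda$ contained in $B(x,3\lambda)$.
\end{lem}

\begin{proof}
Assume $v\ne b$ and let $e=(v-b)/|v-b|$. For almost every $p\in B(x+2\lambda e,\lambda)$ we have $\langle\nabla\Phi(p)-b,p-x\rangle\ge\langle v-b,p-x\rangle\ge\lambda|v-b|$, while $|p-x|\le3\lambda$.
\end{proof}

Unless stated otherwise, we work under the following assumption, with $d\ge2$ and $\alpha\in(0,1)$.

\medskip
\noindent\textbf{(R)} \emph{The open set $\Omega\subset\R^d$ is bounded and convex, with $C^{1,\alpha}$ boundary. The probability measure $\mu$ on $\Ob$ has a positive density $f\in C^\alpha(\Ob)$. We have $\nu=T_\#\mu$ with $T=\nabla\varphi$, where $\varphi\in C^{2,\alpha}(\Ob)$ and $A=\nabla^2\varphi$ is positive definite on $\Ob$.}
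\medskip

By \cite{Caf2, CLW}, (R) holds for some $\alpha$ whenever $\mu$ and $\nu$ have positive H\"older densities on the closures of bounded convex $C^{1,1}$ domains. After a dilation, we assume that $\diam\Omega=1$.

The map $T$ is bi-Lipschitz from $\Ob$ onto $\supp\nu$. Let $\tnu$ be any probability measure on $\supp\nu$, and let $\tT=\nabla\tphi$ be the Brenier map from $\mu$ onto $\tnu$. We set
$$\xi(x)=T^{-1}(\tT(x))-x,\qquad \sigma=(T^{-1})_\#\tnu-\mu .$$
Then $x+\xi(x)\in\Ob$, we have $c|\xi|\le|\tT-T|\le C|\xi|$, and for continuous $w$,
\begin{equation}\label{eq_mass}
\int w\,d\sigma=\int\big(w(x+\xi(x))-w(x)\big)\,d\mu(x).
\end{equation}
Let $Q=fA^{-1}$. Linearizing \eqref{eq_mass} suggests that $\tT-T\approx\nabla h$, where $-\dive(Q\nabla h)=\sigma$ with Neumann boundary condition. We shall only need averages of $\nabla h$, which we define by duality. For a vector field $G\in L^2(\Omega)$, let $w_G\in H^1(\Omega)$ be the solution, unique up to a constant, of
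\begin{equation}\label{eq_neumann}
\int_\Omega\langle Q\nabla w_G,\nabla v\rangle\,dx=\int_\Omega\langle G,\nabla v\rangle\,dx\qquad\forall v\in H^1(\Omega).
\end{equation}
If $G$ is $C^\alpha$, then $w_G\in C^{1,\alpha}(\Ob)$, and $\int w_G\,d\sigma$ represents $\int\langle G,\nabla h\rangle\,dx$.

\begin{defn}
For $z\in\Ob$ and $r>0$, let $\cG(z,r)$ be the set of vector fields $G$ on $\Ob$, and $\cF(z,r)$ the set of functions $w$ on $\Ob$, that vanish outside $B(z,r)$ and satisfy respectively
$$|G|\le r^{-d},\quad [G]_\alpha\le r^{-d-\alpha};\qquad\qquad |w|\le1,\quad|\nabla w|\le r^{-1},\quad[\nabla w]_\alpha\le r^{-1-\alpha}.$$
The linear displacement and the local discrepancy are
$$L(z,r)=\sup_{G\in\cG(z,r)}\Big|\int w_G\,d\sigma\Big|,\qquad D(z,r)=r^{-d}\sup_{w\in\cF(z,r)}\Big|\int w\,d\sigma\Big|.$$
\end{defn}

Fix a smooth function $\chi\ge0$ supported in $B(0,1)$ and positive on $B(0,1/2)$. Let $\chi_{z,r}$ be the probability density on $\Omega$ proportional to $\chi((\cdot-z)/r)$. The corresponding average of $\nabla h$ is the vector $\ell(z,r)$ defined by $\langle\ell(z,r),e\rangle=\int w_{\chi_{z,r}e}\,d\sigma$. For $r\le1$ we have
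\begin{equation}\label{eq_compare}
|\ell(z,r)|\le CL(z,r),\qquad rD(z,r)\le CL(z,r).
\end{equation}
For the second bound, take $G=cr^{1-d}Q\nabla w$ with $w\in\cF(z,r)$.

Growth will be measured by the functions $\omega_m(t)=m(1+t/m)^\theta$, with $m>0$ and $\theta\in[0,1)$. For $\Lambda\ge1$ and $s=\omega_m(t)$, they satisfy
\begin{equation}\label{eq_omega}
\Lambda^{1-\theta}\omega_m\le\omega_{\Lambda m}\le\Lambda\omega_m,\qquad
\omega_m(t+t')=s\Big(1+\frac{t'}{m+t}\Big)^\theta\le\omega_s(t').
\end{equation}

\begin{thm}\label{thm_main}
Assume (R) and let $0\le\theta<\alpha/(1+\alpha)$. There is a constant $C$ such that the following holds for every probability measure $\tnu$ on $\supp\nu$, every $x_0\in\Ob$ and every $m>0$.
\begin{enumerate}
\item If $\min(r,L(z,r))\le\omega_m(r+|z-x_0|)$ for all $z\in\Ob$ and $r\in(0,1]$, then
$$|\tT(x)-T(x)|\le C\omega_m(|x-x_0|)\qquad\forall x\in\Ob.$$
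\item If $|\tT(x)-T(x)|\le\omega_m(|x-x_0|)$ for all $x\in\Ob$, then
$$\min(r,L(z,r))\le C\omega_m(r+|z-x_0|)\qquad\forall z\in\Ob,\ r\in(0,1].$$
\end{enumerate}
In particular, taking $\theta=0$,
\begin{equation}\label{eq_sup}
c\,\|\tT-T\|_\infty\le\sup_{z\in\Ob,\ 0<r\le1}\min(r,L(z,r))\le C\|\tT-T\|_\infty .
\end{equation}
\end{thm}

The rest of this section proves the theorem, and $\theta$ is as in its statement. We start with decay estimates on $w_G$, of the usual Green function type. Given $z$ and $r$, we write $\rho(x)=r+|x-z|$, and we normalize $w_G$ to vanish at a fixed point $x_z\in\Ob$ with $|x_z-z|\ge1/2$.

\begin{lem}\label{lem_kernel}
Let $r\le4$, $G\in\cG(z,r)$ and $w=w_G$. For distinct $x,y\in\Ob$ with $|x-y|\le\rho(x)/2$,
$$\frac{|w(x)|}{\rho(x)}+|\nabla w(x)|+\rho(x)^\alpha\frac{|\nabla w(x)-\nabla w(y)|}{|x-y|^\alpha}\le\frac{C}{\rho(x)^{d}}\Big(\frac r{\rho(x)}\Big)^\kappa$$
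with $\kappa=0$. If $\int G\,dx=0$, the same holds with $\kappa=\alpha$.
\end{lem}

\begin{proof}
We use the Schauder estimate for the conormal problem \cite[Chapter 5]{Lie}. For $y\in\Ob$, $t\le4$ and $v=w_F$, it reads
\begin{equation}\label{eq_schauder}
\|\nabla v\|_\infty+t^\alpha[\nabla v]_\alpha\le C\big(t^{-d/2}\|\nabla v\|_2+\|F\|_\infty+t^\alpha[F]_\alpha\big),
\end{equation}
with norms over $\Omega\cap B(y,t/2)$ on the left and over $\Omega\cap B(y,t)$ on the right. We also have the energy bound $\|\nabla w_F\|_{L^2(\Omega)}\le C\|F\|_{L^2(\Omega)}$.

Let $2r\le t\le1$, $F=\nabla w\,\mathbf 1_{\Omega\setminus B(z,t)}$ and $v=w_F$. Using \eqref{eq_neumann} twice gives $\|F\|_2^2=\int\langle G,\nabla v\rangle\,dx$. Since $F$ vanishes on $B(z,t)$, \eqref{eq_schauder} gives $|\nabla v|+t^\alpha[\nabla v]_\alpha\le Ct^{-d/2}\|F\|_2$ on the support of $G$. If $\int G\,dx=0$, we may subtract $\nabla v(z)$ from $\nabla v$. In both cases,
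$$\|\nabla w\|_{L^2(\Omega\setminus B(z,t))}\le Ct^{-d/2}(r/t)^\kappa .$$
Now apply \eqref{eq_schauder} to $w$. If $|x-z|\ge4r$, use the ball $B(x,|x-z|/2)$ and the last bound. Otherwise use $B(x,r)$ and $\|\nabla w\|_2\le Cr^{-d/2}$. This proves the bound on $\nabla w$, and the H\"older bound for $|x-y|\le\rho(x)/10$. For the remaining $y$, the H\"older bound follows from the bound on $\nabla w$.

It remains to bound $w$. Call $q\in\Omega$ good for $x$ if $x=z$, or if the angle between $q-x$ and $z-x$ is at least $c_1$. The point of the segment $[x,q]$ at distance $t$ from $x$ then has $\rho\ge c(\rho(x)+t)$, so $|w(x)-w(q)|\le Cr^\kappa\rho(x)^{1-d-\kappa}$. Since $d\ge2$, the good points fill more than half of $\Omega$ when $c_1$ is small. Some $q$ is therefore good for both $x$ and $x_z$, and we conclude because $\rho(x_z)\ge c\rho(x)$.
\end{proof}

The next lemma says that the linearization is accurate at scales larger than the displacement.

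\begin{lem}\label{lem_lin}
Let $z\in\Ob$ and $0<2a\le r\le1$, and assume that $|\xi|\le a(\rho/r)^\theta$ on $\Ob$. Then for every $G\in\cG(z,r)$,
$$\Big|\int w_G\,d\sigma-\int_\Omega\langle G,\tT-T\rangle\,dx\Big|\le Ca(a/r)^\alpha .$$
\end{lem}

\begin{proof}
Let $w=w_G$ and $u=\tphi-\varphi$, which is Lipschitz. Almost everywhere,
$$\nabla u=T(x+\xi)-T(x)=A\xi+O(|\xi|^{1+\alpha}).$$
The segment $[x,x+\xi]$ lies in $\Ob$ and has length at most $\rho(x)/2$. As $\rho$ is bounded, Lemma \ref{lem_kernel} yields
$$\big|w(x+\xi)-w(x)-\langle\nabla w,A^{-1}\nabla u\rangle\big|\le C|\xi|^{1+\alpha}\rho^{-d-\alpha}.$$
Integrate against $\mu$, and use \eqref{eq_mass} and \eqref{eq_neumann} with $v=u$. The right-hand side has integral at most $Ca^{1+\alpha}r^{-\alpha}$, because $\theta(1+\alpha)<\alpha$.
\end{proof}

At the scale of the displacement, we use a rigidity statement instead.

\begin{lem}\label{lem_liouville}
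Let $H$ be $\R^d$ or an open half-space, and let $\Phi$ be convex on $H$. Assume that $\nabla\Phi$ sends the Lebesgue measure on $H$ onto itself, and that $|\nabla\Phi(x)-x|\le C(1+|x|)^\theta$ almost everywhere. Then $\nabla\Phi(x)=x+b$ for some vector $b$ with $H+b=H$.
\end{lem}

\begin{proof}
If $H$ is a half-space, choose coordinates in which $H=\{x_d>0\}$. Then $\Phi$ extends continuously to $\overline H$ and is nondecreasing in $x_d$. Its even extension in $x_d$ is therefore convex, and has a gradient that preserves the Lebesgue measure of $\R^d$. So it suffices to treat $H=\R^d$.

The set $Z$ of vectors that are subgradients of $\Phi$ at two different points is negligible, hence so is $(\nabla\Phi)^{-1}(Z)$. For a compact set $S$, the set $(\nabla\Phi)^{-1}(\partial\Phi(S))$ thus coincides with $S$ up to a null set, and $|\partial\Phi(S)|=|S|$. In other words, $\det\nabla^2\Phi=1$ in the Alexandrov sense. By the J\"orgens--Calabi--Pogorelov theorem \cite[Chapter 4]{Fig}, every entire convex Alexandrov solution is a quadratic polynomial. Its Hessian is the identity since $\theta<1$. Finally, $H+b=H$ because the measure is preserved.
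\end{proof}

\begin{prop}\label{prop_point}
For every $\eps>0$ there are $K\ge1$ and $\eta\in(0,1/K]$, independent of $\tnu$, with the following property. Let $z\in\Ob$ and $0<s\le\eta$. Assume that $|\xi(x)|\le\omega_s(|x-z|)$ on $\Ob$, and that $D(z,js)\le\eta$ for all integers $1\le j\le1/\eta$. Then
$$|\tT(z)-T(z)-\ell(z,Ks)|\le\eps s .$$
\end{prop}

\begin{proof}
For $K$ large and $s\le1/K$, Lemma \ref{lem_lin} applies with $r=Ks$ and $a=s(1+K)^\theta$. We fix $K$ so that it gives
$$\Big|\ell(z,Ks)-\int\chi_{z,Ks}(\tT-T)\,dx\Big|\le CsK^{\theta(1+\alpha)-\alpha}\le\eps s/2 .$$
It is now enough to show that, for $\eta$ small, the oscillation of $\tT-T$ on $\Ob\cap B(z,Ks)$ is at most $\eps s/2$. Suppose that this fails for a sequence $(\tT_k,z_k,s_k)$ with $\eta_k\to0$.

Along a subsequence, $z_k\to z_\infty$, and $\Omega_k=(\Omega-z_k)/s_k$ converges locally to a set $H$ which is $\R^d$ or an open half-space. Let $A_0=A(z_\infty)$. On $\Ob_k$ define
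$$F_k(x)=x+\frac{\xi_k(z_k+s_kx)}{s_k},\qquad P_k(x)=\frac{\tT_k(z_k+s_kx)-T(z_k)}{s_k}.$$
Then $F_k(x)\in\Ob_k$ and $|F_k(x)-x|\le(1+|x|)^\theta$. Since $T$ is $C^1$, we have $P_k-A_0F_k\to0$ uniformly on bounded sets. The $P_k$ are locally bounded gradients of convex functions. Along a further subsequence they converge almost everywhere on $H$ to the gradient of a convex function $\Phi$, and then $F_k\to F=A_0^{-1}\nabla\Phi$.

Let $\psi$ be smooth and supported in $B(0,j)$. By \eqref{eq_mass},
$$\Big|\int_{\Omega_k}\big(\psi(F_k(x))-\psi(x)\big)f(z_k+s_kx)\,dx\Big|\le C_\psi D_k(z_k,js_k)\longrightarrow0 .$$
The integrands are supported in a fixed ball because $\theta<1$. Hence $F$ preserves the Lebesgue measure on $H$. The conjugate map $A_0^{1/2}\circ F\circ A_0^{-1/2}$ is the gradient of $\Phi\circ A_0^{-1/2}$, so Lemma \ref{lem_liouville} gives $F(x)=x+b$ with $H+b=H$.

Monotonicity makes the convergence uniform. Let $x_k\in\Ob_k\cap B(0,K)$, and pass to a subsequence along which $x_k\to x$ and $F_k(x_k)\to y$. Both limits are in $\overline H$. The monotonicity of $P_k$ yields
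$$\langle A_0(y-p-b),x-p\rangle\ge0$$
for almost every $p\in H$, hence for all $p\in\overline H$. The choice $p=(x+y-b)/2\in\overline H$ forces $y=x+b$. It follows that $(\tT_k-T)/s_k\to A_0b$ uniformly on $\Ob\cap B(z_k,Ks_k)$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
We start with part 2. By \eqref{eq_omega}, after multiplying $m$ by a constant we have $|\xi|\le\omega_m(|\cdot-x_0|)$. Given $z$ and $r$, let $a=\omega_m(r+|z-x_0|)$. Then $|\xi|\le a(\rho/r)^\theta$, again by \eqref{eq_omega}. Either $r<2a$, or Lemma \ref{lem_lin} gives $L(z,r)\le Ca$.

For part 1, we first note that
\begin{equation}\label{eq_soft}
\|\xi\|_\infty\to0\quad\text{when }\sigma\to0\text{ weakly}.
\end{equation}
Indeed, along such a sequence the optimal plans converge to the plan given by $T$. So every point $(p,T(p))$, $p\in\Ob$, is a limit of points of their supports. If $x_k\to x$ and $x_k+\xi_k(x_k)\to y$, monotonicity gives $\langle T(y)-T(p),x-p\rangle\ge0$, and $p=(x+y)/2$ shows that $x=y$.

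Let $M\le1$ be the infimum of the numbers $m'>0$ such that $|\xi|\le\omega_{m'}(|\cdot-x_0|)$. By \eqref{eq_omega}, it suffices to rule out $m<\tau M$ for a small constant $\tau$. Assume that this inequality holds. By minimality of $M$, there is $z\in\Ob$ with
$$|\xi(z)|>\omega_{M/2}(|z-x_0|)\ge s/2,\qquad\text{where } s=\omega_M(|z-x_0|).$$
Thus $|\tT(z)-T(z)|\ge c_0s$, while $|\xi|\le\omega_s(|\cdot-z|)$ by \eqref{eq_omega}. Let $K$ and $\eta$ be given by Proposition \ref{prop_point} with $\eps=c_0/2$.

The hypothesis at $r=1$ and \eqref{eq_compare} give $D(z,1)\le C\tau^{1-\theta}$ for small $\tau$. Since $\cF(z,1)$ is the unit ball of $C^{1,\alpha}(\Ob)$, \eqref{eq_soft} shows that $s\le2\|\xi\|_\infty\le\eta$ when $\tau$ is small, uniformly in $\tnu$. Next, for $s\le r\le1$,
$$\min(r,L(z,r))\le\tau^{1-\theta}\omega_M(r+|z-x_0|)\le\tau^{1-\theta}\omega_s(r)\le2\tau^{1-\theta}r .$$
For small $\tau$ the minimum is therefore $L(z,r)$. By \eqref{eq_compare}, $D(z,r)\le C\tau^{1-\theta}\le\eta$ in this range, and $|\ell(z,Ks)|\le C\tau^{1-\theta}Ks$. Proposition \ref{prop_point} now gives $c_0s\le c_0s/2+C\tau^{1-\theta}Ks$, which is false for small $\tau$.
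\end{proof}

\section{Concentration estimates}

\subsection{Concentration of the linear displacement}

Let $X_1,\dots,X_n$ be independent with law $\mu$, where $n\ge3$, and take $\sigma=\sigma_n=\frac1n\sum_i\delta_{X_i}-\mu$. For $t\ge1$ we set
$$\eps_n(t)=\Big(\frac tn\Big)^{1/d}\quad\text{if }d\ge3,\qquad\qquad\eps_n(t)=\Big(\frac{t\log n}{n}\Big)^{1/2}\quad\text{if }d=2 .$$
Since (R) is preserved when $\alpha$ decreases, we assume from now on that $\alpha\le1/3$.

For later use, in this subsection $\mu$ may also have mass outside $\Ob$, and functions on $\Ob$ are extended by zero. We also allow a fixed smooth multiplier $\zeta$, and write
$$L_\zeta(z,r)=\sup_{G\in\cG(z,r)}\Big|\int\zeta w_G\,d\sigma_n\Big|.$$

\begin{lem}\label{lem_conc}
For $z\in\Ob$, $r\le4$ and $t\ge1$, we have $\min(r,L_\zeta(z,r))\le C\eps_n(t)$ with probability at least $1-e^{-t}$.
\end{lem}

\begin{proof}
We may assume that $r\ge\eps_n(t)\ge n^{-1/d}$.

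We first bound $\E D(z,R)$ for $R>0$. After rescaling, $\cF(z,R)$ lies in the unit ball of $C^{1,\alpha}$ of a convex subset of $B(0,1)$. Its metric entropy at precision $u$ in the uniform norm is thus at most $Cu^{-d/(1+\alpha)}$ \cite[Theorem 2.7.1]{VW}. Suppose that $k\ge1$ of the $X_i$ lie in $\Ob\cap B(z,R)$, and let $\epsilon_i$ be independent signs. Dudley's entropy bound gives
$$\E_\epsilon\sup_{w\in\cF(z,R)}\Big|\sum_i\epsilon_iw(X_i)\Big|\le C\inf_{0<\tau\le1}\Big(k\tau+\sqrt k\int_\tau^2u^{-\frac d{2+2\alpha}}du\Big)\le Ck^{1-\beta},$$
where $\beta=1/2$ if $d=2$ and $\beta=(1+\alpha)/d$ if $d\ge3$. Symmetrization and Jensen's inequality yield
\begin{equation}\label{eq_ED}
\E D(z,R)\le C(nR^d)^{-\beta}.
\end{equation}

Let $r_j=2^jr$ for $1\le j\le J$, where $J\ge1$ is the first index with $r_J\ge2$. Take a smooth dyadic partition of unity on $\Ob$ whose $j$-th function is supported in $B(z,r_j)$, in a region where $\rho$ is comparable to $r_j$. The function $\zeta w_G$ satisfies the bounds of Lemma \ref{lem_kernel}, so its $j$-th piece belongs to $C2^{-\kappa j}r_j^{1-d}\cF(z,r_j)$. Hence
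\begin{equation}\label{eq_dyadic}
\Big|\int\zeta w_G\,d\sigma_n\Big|\le C\sum_{j=1}^J2^{-\kappa j}r_jD(z,r_j).
\end{equation}
If $d\ge3$, we take $\kappa=0$ and get $\E L_\zeta(z,r)\le Cn^{-1/d}\sum_j(nr_j^d)^{-\alpha/d}\le Cn^{-1/d}$.

If $d=2$, we write $G=\chi_{z,r}e+G_0$, where $e=\int G\,dx$ is bounded and $G_0\in C\cG(z,r)$ has integral zero. By \eqref{eq_dyadic} with $\kappa=\alpha$, the fields $G_0$ contribute at most $Cn^{-1/2}$ to $\E L_\zeta(z,r)$. The other contribution is linear in $e\in\R^2$, and each of its two coefficients is centered with variance at most $Cn^{-1}\int_\Omega\rho^{-2}dx\le Cn^{-1}\log n$. So in every dimension, $\E L_\zeta(z,r)\le C\eps_n(1)$.

Talagrand's inequality \cite{Tal, Bou} concerns $Z=\sup_w|\int w\,d\sigma_n|$ over a separable class with $|w|\le b$ and $\int w^2d\mu\le v$. It states that $Z\le C(\E Z+\sqrt{vt/n}+bt/n)$ with probability at least $1-e^{-t}$. By Lemma \ref{lem_kernel} we can take $b=Cr^{1-d}$, with $v=Cr^{2-d}$ if $d\ge3$ and $v=C\log n$ if $d=2$. Since $r\ge\eps_n(t)$, all three terms are at most $C\eps_n(t)$.
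\end{proof}

Allowing a small amount of growth pays for a union bound over all positions and scales.

\begin{prop}\label{prop_conc}
Let $\theta\in(0,1)$, $x_0\in\Ob$, $t\ge1$ and $m=\eps_n(t)$. With probability at least $1-e^{-t}$,
$$\min(r,L_\zeta(z,r))\le C\omega_m(r+|z-x_0|)\qquad\forall z\in\Ob,\ r\in(0,1].$$
\end{prop}

\begin{proof}
Only $r>m$ matters. Let $k\ge1$ be minimal with $r+|z-x_0|\le2^km$. Choose $z'$ within distance $m$ of $z$ in a fixed $m$-net of $\Ob\cap B(x_0,2^km)$, and $r'=2^jm\in[2r,4r)$. Then $\cG(z,r)\subset C\cG(z',r')$. The normalizations of $w_G$ at $x_z$ and $x_{z'}$ differ by a bounded constant, since by Lemma \ref{lem_kernel} both have bounded $L^1$ norm. Hence
$$\min(r,L_\zeta(z,r))\le C\min(r',L_\zeta(z',r'))+C\Big|\int_{\Ob}\zeta\,d\sigma_n\Big| .$$
By Hoeffding's inequality, the last term is at most $C\sqrt{t/n}\le Cm$ outside an event of probability $e^{-t}/2$. For each $k$ there are at most $C2^{k(d+1)}$ pairs $(z',r')$, and we apply Lemma \ref{lem_conc} to them with $C_1kt$ in place of $t$. For $C_1$ large, the total probability of failure is at most $e^{-t}/2$. The resulting bound is $C\eps_n(C_1kt)\le C\sqrt k\,m\le C2^{\theta(k-1)}m$, as required.
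\end{proof}

\subsection{Kernel asymptotics}

Lower bounds and limit laws require the leading term of $w_G$. Let $\Gamma_z$ be the fundamental solution of $\dive(Q(z)\nabla\,\cdot\,)$ on $\R^d$.

\begin{lem}\label{lem_frozen}
Let $z$ range over a compact subset of $\Omega$, let $r$ be small and let $|e|=1$. Set $w=w_{\chi_{z,r}e}$ and $w^0=\partial_e\Gamma_z*\chi_{z,r}$. Then $\|\nabla(w-w^0)\|_{L^1(\Omega)}\le C$. If $d=2$, then $\Var_\mu(w-w^0)\le C$, and for $2r\le R\le1$,
\begin{equation}\label{eq_var}
\int_{B(z,R)}(w^0)^2d\mu=\frac{\sqrt{\det A(z)}}{4\pi f(z)}\langle A(z)e,e\rangle\log\frac Rr+O(1).
\end{equation}
\end{lem}

\begin{proof}
By scaling, $|\nabla^kw^0|\le C\rho^{1-d-k}$ for $k\le2$. Let $F=(Q(z)-Q)\nabla w^0$, and let $\mathbf n$ be the outer normal. Integration by parts shows that $q=w-w^0-w_F$ satisfies
$$\int_\Omega\langle Q\nabla q,\nabla v\rangle\,dx=-\int_{\partial\Omega}v\,\langle Q(z)\nabla w^0,\mathbf n\rangle\qquad\forall v\in H^1(\Omega).$$
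Since $\nabla w^0$ is bounded on $\partial\Omega$, the trace and Poincar\'e inequalities give $\|\nabla q\|_2\le C$. The dyadic partition used above splits $F$ into pieces that belong to $Cr_j^\alpha\cG(z,r_j)$. By Lemma \ref{lem_kernel},
$$\|\nabla w_F\|_1\le C\sum_jr_j^\alpha\log(8/r_j)\le C.$$
This proves the first claim. When $d=2$, the variance bound follows from the embedding of $W^{1,1}(\Omega)$ into $L^2(\Omega)$.

Still for $d=2$, and with $A$ and $f$ evaluated at $z$,
$$\partial_e\Gamma_z(y)=\frac{\sqrt{\det A}}{2\pi f}\,\frac{\langle Ay,e\rangle}{\langle Ay,y\rangle},\qquad w^0(z+y)=\partial_e\Gamma_z(y)+O(r|y|^{-2})\quad\text{for }|y|\ge2r .$$
Replacing $w^0$ by this leading term, removing $B(z,2r)$ and freezing the H\"older density $f$ changes the integral in \eqref{eq_var} by $O(1)$. The substitution $y=A^{-1/2}y'$ and polar coordinates then give the formula.
\end{proof}

\section{Growth estimates on optimal transport maps}

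Let $Y_i=T(X_i)$, which are independent with law $\nu$, and let $T_n$ be the Brenier map from $\mu$ onto $\nu_n=\frac1n\sum_i\delta_{Y_i}$. For $\tnu=\nu_n$ we have $\sigma=\sigma_n$.

\begin{thm}\label{thm_emp}
Assume (R) and let $\theta\in(0,1)$. For every $x_0\in\Ob$, $n\ge3$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$|T_n(x)-T(x)|\le C\eps_n(t)\Big(1+\frac{|x-x_0|}{\eps_n(t)}\Big)^\theta\qquad\forall x\in\Ob .$$
In particular, $|T_n(x_0)-T(x_0)|\le C\eps_n(t)$ with that probability.
\end{thm}

\begin{proof}
We may assume that $\theta\le\alpha/2$. Combine Proposition \ref{prop_conc} for $\zeta=1$ with \eqref{eq_omega} and part 1 of Theorem \ref{thm_main}.
\end{proof}

For $d\ge3$ the tail bound is optimal in the whole range $1\le t\le n$. Indeed, $B(x_0,c\eps_n(t))$ has mass at most $t/(2n)$, so it contains no $X_i$ with probability at least $e^{-t}$, whereas $T^{-1}(T_n(x_0))$ is one of the $X_i$. We next determine the uniform error.

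\begin{thm}\label{thm_unif}
Assume (R). For $n\ge3$ and $t\ge1$, we have $\|T_n-T\|_\infty\le C\eps_n(t+\log n)$ with probability at least $1-e^{-t}$. Moreover,
$$\E\|T_n-T\|_\infty\asymp\Big(\frac{\log n}n\Big)^{1/d}\quad\text{if }d\ge3,\qquad\qquad\E\|T_n-T\|_\infty\asymp\frac{\log n}{\sqrt n}\quad\text{if }d=2 .$$
\end{thm}

\begin{proof}
For the upper bounds, apply Theorem \ref{thm_emp} at the $Cn$ points of an $n^{-1/d}$-net of $\Ob$, with $t+C\log n$ in place of $t$. For the lower bounds we may assume that $n$ is large.

Let $d\ge3$. There are $cn/\log n$ disjoint balls in $\Omega$ of radius $c(\log n/n)^{1/d}$ and mass at most $\log n/(4n)$. Each contains no $X_i$ with probability at least $n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, one of the balls is empty with probability tending to one. Its center gives the lower bound.

Let $d=2$ and $r=n^{-1/4}$. In a fixed disc inside $\Omega$, choose $N\asymp n^{1/4}$ points $z_j$ at mutual distances at least $\sqrt r$. Fix a unit vector $e$, and let $w_j$ and $w_j^0$ be the functions of Lemma \ref{lem_frozen} for $z_j$. We subtract from $w_j$ its mean under $\mu$, so that $|w_j|\le Cn^{1/4}$ still holds.

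For $i\ne j$, consider the disc $B(z_i,\sqrt r/2)$. There $w_j^0$ has bounded $L^2$ norm, while $w_i^0$ has squared $L^2$ norm at least $c\log n$ by \eqref{eq_var}. The means of the $w_j^0$ are bounded, so Lemma \ref{lem_frozen} gives $\int(w_i-w_j)^2d\mu\ge c\log n$. By Chernoff's bound, with probability at least $1-N^2e^{-c\sqrt n}$ the vectors $v_j=(w_j(X_k))_{k\le n}$ satisfy
$$|v_i-v_j|\ge a=c\sqrt{n\log n}\quad(i\ne j),\qquad\|v_j\|_\infty\le b=Cn^{1/4}.$$
For any such vectors, the Sudakov minoration for random signs \cite[Section 6.4]{Tal2} states that $\E_\epsilon\max_j\langle\epsilon,v_j\rangle\ge c\min(a\sqrt{\log N},a^2/b)$. Since the $w_j$ are centered, the symmetrization inequality shows that $Z=\max_j|\int w_j\,d\sigma_n|$ satisfies $\E Z\ge c\log n/\sqrt n$.

By \eqref{eq_sup}, $Z\le C\|T_n-T\|_\infty$ on the event $\|T_n-T\|_\infty<cr$. The complementary event has probability $o(1/n)$ by the upper bound, and $Z\le Cn^{1/4}$ always. The lower bound follows.
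\end{proof}

In the plane, the linear term is larger than the spacing of the sample, and it determines the limit law.

\begin{thm}\label{thm_clt}
Assume (R) with $d=2$, and let $g$ be the density of $\nu$. For every $x\in\Omega$,
$$\sqrt{\frac n{\log n}}\,\big(T_n(x)-T(x)\big)\longrightarrow\mathcal N\Big(0,\ \frac{\nabla T(x)}{8\pi\sqrt{f(x)\,g(T(x))}}\Big)\qquad\text{in distribution}.$$
\end{thm}

When $f=g=1$ and $T$ is the identity, the covariance has trace $1/(4\pi)$, which is the constant found for the average cost in \cite{AST}.

\begin{proof}
Let $m=\eps_n(1)$ and $\theta=\alpha/2$, and fix $t\ge1$ and $\eps>0$. By Theorem \ref{thm_emp} and \eqref{eq_omega}, there is $\Lambda=\Lambda(t)$ such that, for $s=\Lambda m$, we have $|\xi|\le\omega_s(|\cdot-x|)$ with probability at least $1-e^{-t}$. Let $K$ and $\eta$ be given by Proposition \ref{prop_point} for $\eps/\Lambda$. By \eqref{eq_ED}, $\E D(x,js)\le C(\log n)^{-1/2}$ for each $j\ge1$. Therefore
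\begin{equation}\label{eq_bahadur}
|T_n(x)-T(x)-\ell(x,Ks)|\le\eps m
\end{equation}
with probability at least $1-e^{-t}-o(1)$.

For a unit vector $e$, we have $\langle\ell(x,Ks),e\rangle=\int w\,d\sigma_n$ with $w$ as in Lemma \ref{lem_frozen}. After division by $m$, this is a sum of independent centered variables bounded by $C/(nm^2)=C/\log n$. Since $\log(1/(Ks))\sim\frac12\log n$, Lemma \ref{lem_frozen} shows that the variance of the sum converges to
$$\frac{\sqrt{\det A(x)}}{8\pi f(x)}\langle A(x)e,e\rangle=\frac{\langle\nabla T(x)e,e\rangle}{8\pi\sqrt{f(x)g(T(x))}},$$
where we used $f=(g\circ T)\det A$. By Lindeberg's theorem, $\ell(x,Ks)/m$ converges to the announced Gaussian law. This law does not depend on $t$ or $\eps$, so \eqref{eq_bahadur} concludes the proof.
\end{proof}

We now turn to deterministic approximations, and allow both marginals to be rough.

\begin{thm}\label{thm_winf}
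Assume (R) and let $0<\delta\le1/2$. Let $\mu'$ and $\nu'$ be probability measures on $\Ob$ and $\supp\nu$, with $W_\infty(\mu,\mu')\le\delta$ and $W_\infty(\nu,\nu')\le\delta$. Then every quadratic optimal plan $\pi$ between $\mu'$ and $\nu'$ satisfies
$$|y-T(x)|\le C\delta\log(1/\delta)\qquad\forall(x,y)\in\supp\pi .$$
For all small $\delta$, there is such a measure $\nu'$ for which, with $\mu'=\mu$, the maximum of the left-hand side is at least $c\delta\log(1/\delta)$.
\end{thm}

Together with the $W_\infty$ rates of \cite{GTS}, this bounds the uniform error of the optimal matching between $n$ samples of $\mu$ and $n$ samples of $\nu$ by $n^{-1/d}$ times a power of $\log n$, with high probability. We do not obtain the optimal power in this two-sample problem.

\begin{proof}
By Kantorovich duality, $\supp\pi\subset\partial\tphi$ for a function $\tphi(x)=\max_{y\in\supp\nu}(\langle x,y\rangle-\psi(y))$ on $\R^d$, with $\psi$ continuous. Each set $\partial\tphi(x)$ is the convex hull of its intersection with $\supp\nu$. In particular, $\tT=\nabla\tphi$ is the Brenier map from $\mu$ onto some measure $\tnu$ on $\supp\nu$. Let $M=\|\tT-T\|_\infty$. We claim that
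\begin{equation}\label{eq_mid}
|T^{-1}(y)-\bar x|\le C(M+|x-\bar x|)\qquad\text{for } x\in\R^d,\ \bar x\in\Ob,\ y\in\partial\tphi(x)\cap\supp\nu .
\end{equation}
Indeed, let $p$ be the midpoint of $\bar x$ and $T^{-1}(y)$, and let $l=|p-\bar x|$. The inequality $\langle y-\tT(p),x-p\rangle\ge0$ gives $cl^2\le Ml+(Cl+M)|x-\bar x|$, which implies \eqref{eq_mid}. It thus suffices to prove $M\le C\delta\log(1/\delta)$, and we may assume that $M\ge\delta$.

Let $o(x)=\diam\partial\tphi(B(x,\delta))$; integral bounds on this quantity also appear in \cite{CDM}. Apply Lemma \ref{lem_ball} with $b$ the average of $\nabla\tphi$ on $B(x,4\delta)$, and then the Poincar\'e inequality in $BV$:
$$o(x)\le C\delta^{-d}\int_{B(x,4\delta)}|\nabla\tphi-b|\le C\delta^{1-d}\Delta\tphi(B(x,4\delta)).$$
For $z\in\Ob$ and $t\ge M$, Fubini's theorem, an integration by parts and \eqref{eq_mid} then give
\begin{equation}\label{eq_osc}
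\int_{B(z,t)}o\,dx\le C\delta\,\Delta\tphi(B(z,5t))\le C\delta t^{d-1}\diam\partial\tphi(B(z,10t))\le C\delta t^d .
\end{equation}

By \eqref{eq_sup}, there are $z$ and $r\le1$ with $r\ge cM$ and $L(z,r)\ge cM$. Glue couplings to obtain random variables $X,X''\sim\mu$ and $(X',Y')\sim\pi$ with $|X-X'|\le\delta$ and $|Y'-T(X'')|\le\delta$. For $G\in\cG(z,r)$ and $w=w_G$,
$$\int w\,d\sigma=\E\big[w(T^{-1}\tT(X))-w(T^{-1}Y')\big]+\E\big[w(T^{-1}Y')-w(X'')\big].$$
The two points in the first bracket are within $Co(X)$ of each other, and within $CM$ of $X$ by \eqref{eq_mid}. Those in the second are within $C\delta$ of each other. As $r\ge cM$, the function $\rho$ changes by a bounded factor over distances $CM$. Lemma \ref{lem_kernel} and a dyadic summation of \eqref{eq_osc} yield
$$cM\le L(z,r)\le C\int_\Omega(o+\delta)\rho^{-d}dx\le C\delta\log(2/r)\le C\delta\log(1/\delta).$$

For the lower bound, fix a ball $B(z,R)\subset\Omega$, and let $w$ be as in Lemma \ref{lem_frozen} with $r=\sqrt\delta$. Since $\nabla\partial_e\Gamma_z$ is nonzero and homogeneous of degree $-d$, that lemma gives $\int_{B(z,R)}|\nabla w|\,d\mu\ge c\log(1/\delta)$. Set $\Psi(x)=x+c_1\delta\nabla w/|\nabla w|$ at the points of $B(z,R)$ where $\nabla w\ne0$, and $\Psi(x)=x$ elsewhere. For $c_1$ small, $\nu'=(T\circ\Psi)_\#\mu$ is within $W_\infty$ distance $\delta$ of $\nu$. With $\tnu=\nu'$, Lemma \ref{lem_kernel} gives
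$$\int w\,d\sigma\ge c\delta\log(1/\delta)-C\delta^{1+\alpha}r^{-\alpha}.$$
Hence $\min(r,L(z,r))\ge c\delta\log(1/\delta)$ for small $\delta$, and we conclude by \eqref{eq_sup}.
\end{proof}

Finally we return to measures on the whole space, as in \cite{CF, CFS, Fat}. Assumption (R) is dropped. Wherever $T$ is smooth, an integral bound on the error becomes a pointwise bound with no loss in the exponent.

\begin{thm}\label{thm_local}
Let $d\ge2$, and let $T=\nabla\varphi$ be the Brenier map from an absolutely continuous probability measure $\mu$ on $\R^d$ onto a probability measure $\nu$. Let $U$ be a closed ball centered at $x_0$, on which $\mu$ has a positive $C^\alpha$ density and $\varphi$ is $C^{2,\alpha}$ with positive definite Hessian. Then for $n\ge3$ and $t\ge1$, with probability at least $1-e^{-t}$,
$$|T_n(x_0)-T(x_0)|\le C\big(\eps_n(t)+\|T_n-T\|_{L^1(U)}\big).$$
\end{thm}

\begin{proof}
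Let $U_\lambda$ be the ball $U$ dilated by $\lambda$ about $x_0$. Set $I=\|T_n-T\|_{L^1(U)}$ and $\delta(\lambda)=\sup_{U_\lambda}|T_n-T|$. Lemma \ref{lem_ball} with $b=T(x)$ gives $\delta(1/2)\le C(u+u^{-d}I)$ for all small $u>0$, hence
\begin{equation}\label{eq_apriori}
\delta(1/2)\le C\big(I+I^{1/(d+1)}\big).
\end{equation}
So the conclusion is only in question when $I$ and $\eps_n(t)$ are small, which we assume. Let $\theta=\alpha/2$ and $\gamma=1/(1-\theta)\in(1,2)$.

Fix $\lambda\le1/4$, let $\Omega$ be the interior of $U_\lambda$, and write $\delta=\delta(2\lambda)$. Up to normalization, (R) holds for the restriction of $\mu$ to $\Omega$. The potential of $T_n$ has the form $\max_i(\langle x,Y_i\rangle-c_i)$. Remove from the maximum the indices with $Y_i\notin T(\Ob)$, and let $\tT$ be the gradient of the resulting function on $\Omega$. It is a Brenier map onto a measure on $T(\Ob)$, and we use the notation $\xi,\sigma,L$ for it.

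At distance more than $C\delta$ from $\partial\Omega$, the map $T_n$ takes values in $T(\Omega)$, so we may take $\tT=T_n$ there. For any $x\in\Ob$, there is a point $p$ of that region within $C\delta$ of $x+\xi(x)/2$. Monotonicity between $x$ and $p$ gives $|\xi(x)|\le C\delta$, as in \eqref{eq_mid}. Thus
$$\|\xi\|_\infty\le C\delta,\qquad\|\xi\|_{L^1(\Omega)}\le C(I+\delta^2).$$
Moreover, $\sigma=\sigma_n$ on $U_{\lambda/2}$. To check this, suppose that $T_n(x)=T(x')$ with $x'\in U_{\lambda/2}$ and $x\notin U_{3\lambda/4}$. Let $p$ be the point where $[x',x]$ meets $\partial U_{5\lambda/8}$. For small $\delta$ we get $\langle T(x')-T_n(p),x-p\rangle<0$, contradicting monotonicity. So for both $T_n$ and $\tT$, the preimage of $T(U_{\lambda/2})$ lies in $U_{3\lambda/4}$, where the maps agree. Also, strict convexity of $\varphi$ on $U$ ensures that $Y_i\in T(U_{\lambda/2})$ only if $X_i\in U_{\lambda/2}$.

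Let $\zeta$ be smooth, equal to $1$ on $U_{\lambda/3}$ and supported in $U_{\lambda/2}$. Take a base point $x_1\in U_{\lambda/8}$. If $r+|z-x_1|$ is less than the radius of $U_{\lambda/8}$, then $(1-\zeta)w_G$ is $C$-Lipschitz for $G\in\cG(z,r)$. In this case \eqref{eq_mass} gives
$$L(z,r)\le CL_\zeta(z,r)+C(I+\delta^2).$$
For the other pairs $(z,r)$, \eqref{eq_sup} gives $\min(r,L(z,r))\le C\delta\le C\omega_{\delta^\gamma}(r+|z-x_1|)$. By Proposition \ref{prop_conc} and Theorem \ref{thm_main}, outside an event of probability $e^{-t}$,
\begin{equation}\label{eq_step}
|T_n-T|\le C\big(\eps_n(t)+I+\delta(2\lambda)^\gamma\big)\qquad\text{on }B(x_1,n^{-1/d}).
\end{equation}
A union bound over a net of points $x_1$ gives, with the same probability,
$$\delta(\lambda/8)\le C\big(\eps_n(t+\log n)+I+\delta(2\lambda)^\gamma\big).$$

Start from \eqref{eq_apriori} and iterate this $k$ times, where $\gamma^k\ge d+1$. We obtain $\delta(2\lambda)\le C(\eps_n(t+\log n)+I)$ for some fixed $\lambda$. By treating $t\le\log n$ and $t>\log n$ separately, we see that $\eps_n(t+\log n)^\gamma\le C\eps_n(t)$. A last application of \eqref{eq_step}, with $x_1=x_0$, proves the estimate outside an event of probability $(k+1)e^{-t}$. Replacing $t$ by $t+\log(k+1)$ finishes the proof.
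\end{proof}

In the setting of the contraction theorem, this gives the following.

\begin{cor}
Let $d\ge3$, let $\mu$ be the standard Gaussian measure, and let $\nu=e^{-W}dx$ be a probability measure with $\kappa_1\mathrm{Id}\le\nabla^2W\le\kappa_2\mathrm{Id}$ for some $\kappa_1,\kappa_2>0$. For every $x\in\R^d$ there is a constant $C_x$ such that $\E|T_n(x)-T(x)|\le C_xn^{-1/d}$ for all $n\ge3$.
\end{cor}

\begin{proof}
Caffarelli's theorem \cite{Caf}, applied to $T$ and to its inverse, gives $c\,\mathrm{Id}\le\nabla^2\varphi\le C\,\mathrm{Id}$. Interior regularity \cite{Fig} shows that $\varphi$ is locally $C^{2,\alpha}$. By Theorem \ref{thm_local}, it is enough to bound $\E\|T_n-T\|_{L^2(\mu)}$, and we recall the standard estimate (see \cite{MBNW}).

Given the sample, take $X,X'\sim\mu$ such that $(T_n(X),T(X'))$ is an optimal coupling of $\nu_n$ and $\nu$. Add the convexity inequalities of the two potentials at $X$ and $X'$, and take expectations:
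$$c\,\E|X-X'|^2\le\E\langle T_n(X)-T(X'),X-X'\rangle .$$
Since $T$ is Lipschitz, it follows that $\|T_n-T\|_{L^2(\mu)}\le CW_2(\nu_n,\nu)\le CW_2(\frac1n\sum_i\delta_{X_i},\mu)$. For $d\ge3$, the last quantity has expectation at most $Cn^{-1/d}$ by \cite{LZ}.
\end{proof}

\end{document}
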